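# The Cost of the Receptive Field: Sharp Error Bounds for Pre-Trained Low-Rank Tensor Decomposition with Lipschitz Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-trained low-rank tensor decomposition (PLTD) completes an $n\times n\times n_3$ image by adding a learnable factorized term to a frozen tensor and applying a convolutional network. Its known error bound counts parameters, although the method is run at full rank $r=n$. We determine how far that bound can be improved. We consider bounded transforms with a given end-to-end Lipschitz constant and a $K\times K$ receptive field, and a frozen tensor independent of the $m$ uniformly sampled entries. We find the worst-case gap between the full error and the observed error up to universal constants, jointly in the rank, the factor norms, $K$ and $m$. The bounds match for $n\le m\le c_0n^2$ and normalized norm budgets $\rho\ge1$, under a condition on the number of bands that is automatic for $n_3=1$. For one band and $3\le K\le n/\sqrt m$, the receptive field multiplies the sample size needed for a small constant gap by $K^2/\log K$ at full rank, but only by $\log\log K$ when $r=\rho$. The lower bounds use small ReLU networks that decode an error-correcting code. For every $\zeta>0$, one such network makes every minimizer of the full-rank objective with weight decay on the factors fail on a constant image, given $n^{3/2-\zeta}$ random entries and $n$ a large power of two.

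## I. Introduction

Multi-dimensional images can often be recovered from few entries by combining a low-rank factorization with a neural network. Fu, Han, Huang, Zhao and Meng [1] proposed the PLTD model

$$\mathcal X=g_{\boldsymbol\theta}\big((\mathbf A\mathbf B)\circ\mathbf c+\mathcal S\big).\tag{1}$$

Here $\mathbf A\in\mathbb R^{n\times r}$, $\mathbf B\in\mathbb R^{r\times n}$ and $\mathbf c\in\mathbb R^{\hat n_3}$ have bounded norms, $\mathcal S$ is frozen, and $g_{\boldsymbol\theta}$ is a convolutional network with $H_g$ weights. Their Theorem 1 bounds the root mean square error on all entries by the error on $m$ random entries plus a gap. The main term of the gap has order

$$\left(\frac{(2rn+\hat n_3+H_g)\log(C_0/\epsilon)+\log N}{m}\right)^{1/4},\qquad N=n^2n_3.\tag{2}$$

However, the experiments of [1] take $r=n$. The parameter count then exceeds $2n^2$, so (2) is uninformative for $m\le n^2$. The norm bounds still restrict the model, because they confine $\mathbf A\mathbf B$ to a nuclear-norm ball. Without a network, a ball of normalized squared radius $\rho$ needs about $\rho n$ uniform samples. A 1-Lipschitz network cannot increase covering numbers, so one might expect $\rho$ to replace $r$ in (2).

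We show that this expectation fails, and we find the correct replacement. The table gives two cases of the answer for a fixed transform, $n_3=1$ and $3\le K\le n/\sqrt m$, under the assumptions of Theorem 2. Both expressions are capped at one.

| Rank | Worst-case gap, up to universal constants |
|---|---|
| $r=n$ | $\Big(\dfrac{\rho n}{m}\cdot\dfrac{K^2}{\log K}\Big)^{1/4}$ |
| $r=\rho$ | $\Big(\dfrac{rn}{m}\Big[\log\big(e+\tfrac{m}{rn}\big)+\log\log K\Big]\Big)^{1/2}$ |

The contributions are the following.

1. We prove one upper bound for all ranks, all $\rho\ge1$ and all receptive fields. It applies to bounded Lipschitz transforms, with $\mathcal S$ independent of the sample, and extends to learned transforms.
2. We construct networks of the form (1) that attain this bound, including its logarithms, for $n\le m\le c_0n^2$ and sufficiently few bands. For fixed $n_3$ they have $O(K^3\log^2(2\rho n))$ weights.
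3. We show that the obstruction affects the estimator itself. At full rank, weight decay on the factors can fail with almost $n^{3/2}$ samples, on an instance where the choice $r=1$ succeeds with $O(n\log\log n)$.

Section II discusses earlier work and Section III fixes notation. Section IV states the results, Section V discusses their scope, and Section VI concludes. The appendices contain the proofs.

## II. Related Work

### A. Shallow and Entrywise Models

Srebro and Shraibman [3] and Foygel and Srebro [4] showed that $O(\rho n\log n)$ uniform samples give constant accuracy on a nuclear-norm ball. Under arbitrary sampling distributions, the order rises to about $\sqrt\rho\,n^{3/2}$ [5], [6]. The closest result for nonlinear models is due to Ledent and Alves [7]. They interpolate between rank and norm constraints, show that a trainable entrywise function preserves the near-linear sample size under uniform sampling, and give extensions to several neural architectures. The bound (2) follows the covering argument of Fan [2].

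To our knowledge, no earlier work determines the effect of spatial mixing after the factorization. We find that it produces the exponent $3/2$ even under uniform sampling.

### B. Lipschitz Maps of Vector Inputs

Compressed sensing with Lipschitz generators has matching upper and lower bounds [8]–[10]. The upper bounds use dense measurements and do not cover entry sampling. For vector-valued prediction, Maurer's contraction inequality [11] gives sample sizes linear in the dimension of the vector. Feldman [12] proved a linear lower bound for empirical minimization in convex optimization, using error-correcting codes. Magen and Shamir [13] and Schliserman and Koren [14] proved lower bounds in which a fixed offset identifies the example and the learnable part stores the labels.

Our construction borrows the codes from [12] and this use of the offset from [13], [14]. Those papers require each scalar loss to be Lipschitz. Here the whole output image must be Lipschitz, the latent matrix has rank and nuclear-norm constraints, and the sampling law is prescribed. These requirements lead to the factors $1/\log K$ and $\log\log K$.

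We also use expander decoding [15], digit extraction [17], retrieval by random linear equations [18], and unbiased rounding in the spirit of [19].

## III. Notation and Preliminaries

The set $\Omega$ is a uniformly random $m$-element subset of the $N$ entries. For a tensor $\xi$, let $\langle\xi\rangle$ be its average over all entries and $\langle\xi\rangle_\Omega$ its average over $\Omega$. Put $\|\xi\|_N^2=\langle\xi^2\rangle$ and $\|\xi\|_\Omega^2=\langle\xi^2\rangle_\Omega$. The nuclear norm is $\|\cdot\|_*$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are universal.

**Definition 1 (Admissible Map).** For odd $K$, a map $F:\mathbb R^{n\times n}\to[-1,1]^{n\times n\times n_3}$ is *$K$-admissible* if

- $\|F(\mathbf M)-F(\mathbf M')\|_F\le\|\mathbf M-\mathbf M'\|_F$ for all $\mathbf M,\mathbf M'$, and
- $F(\mathbf M)(i,j,l)$ depends only on the $K\times K$ window of $\mathbf M$ centered at $(i,j)$.

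The map associated with (1) is $F(\mathbf M)=g_{\boldsymbol\theta}(\mathbf M\circ\mathbf c+\mathcal S)$.

**Definition 2 (Recovery Gap).** Let $\mathfrak M=\{\mathbf M:\operatorname{rank}\mathbf M\le r,\ \|\mathbf M\|_*^2\le\rho N\}$. For a target $\hat{\mathcal X}$ with entries in $[-1,1]$, put

$$\Gamma(F)=\sup_{\mathbf M\in\mathfrak M}\Big(\|\hat{\mathcal X}-F(\mathbf M)\|_N-\|\hat{\mathcal X}-F(\mathbf M)\|_\Omega\Big).$$

This is the quantity bounded in [1], after rescaling. Indeed, suppose that $\|\mathbf A\|_F\le\alpha_A$ and $\|\mathbf B\|_F\le\alpha_B$, that the Lipschitz constant is $\Lambda$, and that the target and the model class have entries bounded by $\delta$. Clipping to $[-\delta,\delta]$ leaves the class unchanged. The gap is then $\delta\Gamma$, with $\rho=(\Lambda\alpha_A\alpha_B)^2/(\delta^2N)$.

We assume throughout that $1\le r\le n$, $\rho\ge1$ and $m\ge n$.

**Definition 3 (Critical Level).** Put

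$$\kappa=\min\Big\{K^2n_3,\frac Nm\Big\},\qquad \mathcal D(x)=n\int_0^\kappa\frac{\min\{x,\,r/v\}}{\log(e+v)}\,dv.\tag{3}$$

The *critical level* $q$ is the largest number in $(0,1]$ with $mq\le\mathcal D(\rho/q)$.

The function $\mathcal D$ is continuous and nondecreasing, and $\mathcal D(1)\ge n/2$. Hence

$$q\ge\frac{n}{2m},\qquad\text{and}\qquad mq=\mathcal D(\rho/q)\ \text{ if }q<1.\tag{4}$$

## IV. Main Results

### A. Theoretical Error Bound

**Theorem 1 (Upper Bound).** Let the $K$-admissible map $F$ and the target be fixed independently of $\Omega$. For every $t>0$, with probability at least $1-e^{-t}$,

$$\Gamma(F)\le C\sqrt{q+t/m}.$$

**Theorem 2 (Matching Lower Bound).** There is a universal $c_0>0$ with the following property. Suppose that $m\le c_0n^2$ and $n_3^2\le\kappa$. Then there are a frozen tensor $\mathcal S$, a vector $\mathbf c$, a bias-free ReLU network $g_{\boldsymbol\theta}$ with $3\times3$ kernels, and a target, all independent of $\Omega$, such that:

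1. the associated map $F$ is $K$-admissible, and $H_g\le CK(K+n_3)^2\log^2(2\rho n)$;
2. $\hat{\mathcal X}=F(\mathbf M^\star)$ for a rank-one matrix $\mathbf M^\star\in\mathfrak M$;
3. $\Gamma(F)\ge c\sqrt q$ with probability at least $0.9$.

**Corollary 1 (Explicit Rates).**

(i) If $r=n$ and $n_3^2\le\kappa$, then

$$q\asymp\min\Big\{1,\Big(\frac{\rho n\kappa}{m\log(e+\kappa)}\Big)^{1/2}\Big\}.$$

The upper estimate holds for all $r$ and $n_3$.

(ii) If $r\le\rho$, then

$$q\asymp\min\Big\{1,\frac{rn}{m}\Big[\log\Big(e+\frac{\rho m}{r^2n}\Big)+\log\log(16\kappa)\Big]\Big\}.$$

Thus the exponent $1/4$ in (2) is optimal at full rank, and improves to $1/2$, up to the stated logarithms, when $r\le\rho$. For $n_3=\rho=1$, $r=n$ and $K\ge3$, a constant gap persists up to

$$m\asymp\min\Big\{\frac{nK^2}{\log K},\ \frac{n^{3/2}}{\sqrt{\log n}}\Big\}.$$

*Remark 1 (Learned transforms).* Let $\mathfrak F$ be a fixed family of $K$-admissible maps. Suppose it has an $\epsilon$-net of size $e^E$ for the distance $\sup_{\mathbf M\in\mathfrak M}\|F(\mathbf M)-F'(\mathbf M)\|_F$. A union bound in Theorem 1 gives, with probability at least $1-e^{-t}$,

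$$\sup_{F\in\mathfrak F}\Gamma(F)\le C\sqrt{q+(E+t)/m}+2\epsilon/\sqrt m.$$

Under the hypotheses of [1], the nets for $\mathbf c$ and $\boldsymbol\theta$ in its appendix give $E\le(H_g+\hat n_3)\log(2C_0/\epsilon)$. Theorem 2 applies to any family containing its network.

### B. Recovery with Weight Decay

A large gap need not be attained by a minimizer. To address this, consider

$$\min_{F'\in\mathfrak F,\ \mathbf A,\mathbf B\in\mathbb R^{n\times n}}\ \frac m2\|F'(\mathbf A\mathbf B)-\hat{\mathcal X}\|_\Omega^2+\frac\lambda2\big(\|\mathbf A\|_F^2+\|\mathbf B\|_F^2\big).\tag{5}$$

**Theorem 3 (Failure of Every Minimizer).** Fix $n_3$ and $0<\zeta<1/8$. There is $c_1=c_1(\zeta,n_3)>0$ with the following property. Let $n$ be a sufficiently large power of two, and suppose that

$$n^\zeta\le K\le n^{1/4-\zeta},\qquad m\le c_1nK^2/\log K.$$

There is a $K$-admissible map $F$ of the form (1), with $F(0)=0$ and $H_g=O_{\zeta,n_3}(K^3\log^2K)$, such that:

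1. the all-ones image is $\hat{\mathcal X}=F(\mathbf M^\star)$, where $\mathbf M^\star$ has rank one and $\|\mathbf M^\star\|_*=2\sqrt N$;
2. with probability $1-o(1)$, every global minimizer of (5) satisfies $\|F'(\mathbf A\mathbf B)-\hat{\mathcal X}\|_N\ge0.9$. This holds simultaneously for all $\lambda>0$ and all families $\mathfrak F\ni F$ of 1-Lipschitz maps that vanish at zero.

*Remark 2 (Sharpness).* Take $\mathfrak F=\{F\}$. Comparison with $\mathbf M^\star$ shows that every minimizer has $\|\mathbf A\mathbf B\|_*\le2\sqrt N$ and squared observed error at most $4\lambda\sqrt N/m$. By Theorem 1 and Corollary 1(i) with $\rho=4$, a large multiple of $nK^2/\log K$ samples gives error below $0.1$ with high probability when $\lambda$ is small. If the factors are restricted to $r=1$, Corollary 1(ii) shows that $O(n\log\log K)$ samples suffice.

### C. The Construction

The lower bounds store the locations of the samples in the latent matrix. The image is divided into blocks, and many blocks share one latent codeword. This sharing keeps the rank small. The frozen tensor gives each block its own key. The network decodes the codeword, applies the key, and sets to one the entries whose label equals the result. The codeword can be chosen so that these entries cover most of the samples.

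Setting a $1/v$ fraction of a block to one needs only a $1/v$ share of the latent energy. Specifying which part to set costs about $\log v$ bits per sample. Successive digits of the latent entries serve geometrically increasing values of $v$. Adding their capacities gives the integral (3).

## V. Discussion

### A. The Lipschitz Constant

Our normalization uses the end-to-end Lipschitz constant. In [1], this constant is estimated by $\alpha_c\eta^{L-1}\prod_l\beta_l$. There $\|\mathbf c\|_2\le\alpha_c$, the activation is $\eta$-Lipschitz, and $\beta_l$ bounds the kernel width times the Frobenius norm of kernel $l$.

That product already pays for the receptive field. Suppose it equals one and the activation acts entrywise. Applying Cauchy–Schwarz at each layer bounds each squared output difference by a moving average of squared input differences. With this average in place of the window sum in (9), Theorem 1 holds with $K=1$. The dependence on $K$ in Theorem 2 is therefore the exact cost of replacing the layerwise product by the true Lipschitz constant. Our networks have large layerwise products.

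### B. Scope

The lower bounds are worst-case statements about designed networks. They concern uniform bounds such as (2) and the estimator (5), and they are not minimax bounds over all estimators. They do not assert that the three-layer network trained in [1] fails. Like the theorem of [1], our upper bound needs $\mathcal S$ to be independent of $\Omega$. It does not cover features computed from the entries that are later fitted.

## VI. Conclusion

For bounded Lipschitz transforms, in the range of Theorem 2, the worst-case recovery gap of PLTD is $\Theta(\sqrt q)$. Rank constraints and norm constraints give nearly the same sample size at constant accuracy under an entrywise transform. Under a convolutional transform they can differ by a polynomial factor.

## References

[1] B.-Z. Fu, Z.-L. Han, T.-Z. Huang, X.-L. Zhao, and D. Meng, "Pre-trained low-rank tensor decomposition for multi-dimensional image recovery," arXiv:2609.12843, 2026.

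[2] J. Fan, "Multi-mode deep matrix and tensor factorization," ICLR, 2022.

[3] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," COLT, 2005.

[4] R. Foygel and N. Srebro, "Concentration-based guarantees for low-rank matrix reconstruction," COLT, 2011.

[5] O. Shamir and S. Shalev-Shwartz, "Matrix completion with the trace norm: Learning, bounding, and transducing," JMLR, 2014.

[6] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," COLT, 2012.

[7] A. Ledent and R. Alves, "Generalization analysis of deep non-linear matrix completion," ICML, 2024.

[8] A. Bora, A. Jalal, E. Price, and A. Dimakis, "Compressed sensing using generative models," ICML, 2017.

[9] A. Kamath, S. Karmalkar, and E. Price, "Lower bounds for compressed sensing with generative models," arXiv:1912.02938, 2019.

[10] Z. Liu and J. Scarlett, "Information-theoretic lower bounds for compressive sensing with generative models," arXiv:1908.10744, 2019.

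[11] A. Maurer, "A vector-contraction inequality for Rademacher complexities," ALT, 2016.

[12] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," NeurIPS, 2016.

[13] R. Magen and O. Shamir, "Initialization-dependent sample complexity of linear predictors and neural networks," NeurIPS, 2023.

[14] M. Schliserman and T. Koren, "Complexity of vector-valued prediction: From linear models to stochastic convex optimization," arXiv:2412.04274, 2024.

[15] M. Sipser and D. Spielman, "Expander codes," IEEE Trans. Inf. Theory, 1996.

[16] M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson, "Randomness conductors and constant-degree lossless expanders," STOC, 2002.

[17] P. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," Neural Computation, 1998.

[18] M. Dietzfelbinger and R. Pagh, "Succinct data structures for retrieval and approximate membership," ICALP, 2008.

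[19] A. Daniely and E. Granot, "Generalization bounds for neural networks via approximate description length," NeurIPS, 2019.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," JASA, 1963.

## Appendix A. Proof of the Upper Bound

Lemma 1 controls a single tensor. Lemma 2 provides nets whose approximation errors are bounded entry by entry.

**Lemma 1.** Let $\xi$ be a fixed tensor with entries in $[-1,1]$, and let $u,\lambda>0$. With probability at least $1-e^{-u}$,

$$\langle\xi\rangle_\Omega-\langle\xi\rangle\le\frac{e^\lambda\langle\xi^2\rangle+u/m}{\lambda}.\tag{6}$$

If also $\xi\ge0$, then with probability at least $1-e^{-u}$,

$$\langle\xi\rangle-\langle\xi\rangle_\Omega\le\sqrt{2\langle\xi\rangle u/m}.\tag{7}$$

*Proof.* Exponential moments of a sum sampled without replacement are at most those of the sum sampled with replacement [20, Theorem 4]. For (6), apply Chernoff's method with $e^{\lambda z}\le1+\lambda z+e^\lambda z^2$ for $|z|\le1$. For (7), use $e^{-\lambda z}\le1-\lambda z+\lambda^2z/2$ for $0\le z\le1$, and optimize over $\lambda$. ∎

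Let $\mathfrak V$ be the set of positive integer vectors of length $n$ with sum at most $2n$. Then $|\mathfrak V|=\binom{2n}{n}\le4^n$.

**Lemma 2.** For every $y\ge1$ there is a set $\mathfrak N_y$ of matrices with $\log|\mathfrak N_y|\le Cnr\log(1+y/r)$ and the following property. For each $\mathbf M\in\mathfrak M$, there are $\nu,\nu'\in\mathfrak V$ and a random $\tilde{\mathbf M}\in\mathfrak N_y$ such that

$$\mathbb E\,(\mathbf M-\tilde{\mathbf M})(i,j)^2\le\frac{6\rho N}{n^2y}\,\nu_i\nu'_j\quad\text{for all }i,j.\tag{8}$$

In particular, $\mathbb E\|\mathbf M-\tilde{\mathbf M}\|_F^2\le24\rho N/y$.

*Proof.* Put $\alpha=\sqrt{\rho N}$. By the singular value decomposition, $\mathbf M=\mathbf U\mathbf W^\top$, where each factor has $r$ orthogonal columns and squared Frobenius norm at most $\alpha$. Denote their rows by $\mathbf u_i$ and $\mathbf w_j$. Set $\nu_i=1+\lfloor n\|\mathbf u_i\|^2/\alpha\rfloor$, and define $\nu'$ in the same way from $\mathbf W$. Both vectors lie in $\mathfrak V$.

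If $y\ge r$, put $s=r$ and keep the factors. Otherwise put $s=\lceil y\rceil$, and multiply both factors on the right by the same $r\times s$ matrix of independent signs $\pm s^{-1/2}$. This preserves their Frobenius norms, because their columns are orthogonal. Entry $(i,j)$ of the new product is unbiased, with variance at most

$$2\|\mathbf u_i\|^2\|\mathbf w_j\|^2/s\le2\alpha^2\nu_i\nu_j'/(n^2y).$$

In both cases $s\le2y$, and the squared row norms are preserved in expectation.

Next, round every factor entry independently and without bias to an adjacent point of $\tau\mathbb Z$, where $\tau^2=\alpha/(ny)$. This adds variance at most

$$\tau^2\big(\|\mathbf u_i\|^2+\|\mathbf w_j\|^2\big)+s\tau^4\le4\alpha^2\nu_i\nu'_j/(n^2y).$$

This proves (8).

Each rounded factor, divided by $\tau$, is a point of $\mathbb Z^{ns}$ of norm at most $\sqrt{ny}+\sqrt{ns}$. The unit cubes centered at these points lie in a ball of radius $4\sqrt{ny}$. By volume, there are at most $(Cy/s)^{ns/2}$ such points. The products of these factors form a set of the claimed size in both cases. ∎

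**Proof of Theorem 1.** Since $\Gamma\le2$, we may assume $q<1$. Put $x=\rho/q$ and $\bar q=q+t/m$. For any matrix $\mathbf M$, let $f_{\mathbf M}=(\hat{\mathcal X}-F(\mathbf M))/2$. Its entries lie in $[-1,1]$.

*Scales.* Let $v_j=\kappa^{2^{j-J}}$ for $0\le j\le J$, where $J\ge0$ is the least integer giving $v_0\le4$. Then $\log v_j\le2^j\log4$. If $J\ge1$, we also have $\log v_j\ge2^j\log2$.

The function $\mathsf h(v)=nr\log(1+xv/r)$ satisfies $\mathsf h(0)=0$ and $\mathsf h'(v)\le n\min\{x,r/v\}$. Moreover, $\sum_{j:v_j\ge v}2^{-j}\le4/\log(e+v)$. Exchanging the sum and the integral gives

$$\sum_{j=0}^J2^{-j}\mathsf h(v_j)\le4\mathcal D(x)=4mq.$$

Put $u_j=C\mathsf h(v_j)+j+t+2$, with $C$ large. By (4), $\sum_j2^{-j}u_j\le C'm\bar q$.

*Events.* For $\nu,\nu'\in\mathfrak V$ and an entry $\omega$ with window $W(\omega)$, define

$$\phi_{\nu,\nu'}(\omega)=\min\Big\{1,\ \frac{6qn_3}{\kappa}\sum_{(i,j)\in W(\omega)}\nu_i\nu'_j\Big\}.\tag{9}$$

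Each pixel lies in the windows of at most $K^2n_3$ entries, so $\langle\phi_{\nu,\nu'}\rangle\le24qK^2n_3/\kappa$. By Lemma 1 and union bounds, each of the following statements fails with probability at most $e^{-t-2}$.

(a) For all $\mathbf M_0\in\mathfrak N_{xv_0}$,

$$\|f_{\mathbf M_0}\|_N^2-\|f_{\mathbf M_0}\|_\Omega^2\le\|f_{\mathbf M_0}\|_N\sqrt{2u_0/m}.$$

This is (7).

(b) Let $1\le j\le J$, $\mathbf M_j\in\mathfrak N_{xv_j}$ and $\mathbf M_{j-1}\in\mathfrak N_{xv_{j-1}}$, with $\|\mathbf M_j-\mathbf M_{j-1}\|_F^2\le288qN/v_{j-1}$. For all such choices, $\xi=f_{\mathbf M_{j-1}}^2-f_{\mathbf M_j}^2$ satisfies

$$\langle\xi\rangle_\Omega-\langle\xi\rangle\le C2^{-j}(q+u_j/m).$$

Indeed, the Lipschitz property gives $\langle\xi^2\rangle\le288q/v_{j-1}$, and we apply (6) with $\lambda=\log v_{j-1}$.

(c) For all $\nu,\nu'\in\mathfrak V$,

$$\langle\phi_{\nu,\nu'}\rangle_\Omega\le4\langle\phi_{\nu,\nu'}\rangle+(n\log16+t+2)/m.$$

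This is (6) with $\lambda=1$.

*Approximation.* Fix $\Omega$ satisfying (a)–(c), and let $\mathbf M\in\mathfrak M$. For each $j<J$, Lemma 2 gives $\mathbf M_j\in\mathfrak N_{xv_j}$ with

$$\|\mathbf M-\mathbf M_j\|_F^2\le72qN/v_j.\tag{10}$$

We claim that some $\mathbf M_J\in\mathfrak N_{x\kappa}$ satisfies both (10) and

$$\|f_{\mathbf M}-f_{\mathbf M_J}\|_\Omega^2\le C\bar q.\tag{11}$$

If $\kappa=N/m$, then (10) implies (11), because $\|\cdot\|_\Omega^2\le\|\cdot\|_F^2/m$.

Otherwise $\kappa=K^2n_3$. By locality, the change in one output entry is at most the Frobenius norm of the change in its window. Hence (8), with $y=x\kappa$, gives

$$\mathbb E\,(f_{\mathbf M}-f_{\tilde{\mathbf M}})(\omega)^2\le\phi_{\nu,\nu'}(\omega).$$

By (c) and (4), $\mathbb E\|f_{\mathbf M}-f_{\tilde{\mathbf M}}\|_\Omega^2\le C\bar q$. By Markov's inequality, (10) and (11) each fail for $\tilde{\mathbf M}$ with probability at most $1/3$. This proves the claim.

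*Summation.* Write $f_j=f_{\mathbf M_j}$. By (10), $\|f_0\|_N\le\|f_J\|_N+C\sqrt q$. Adding (a) and the inequalities (b) along the chain gives

$$\|f_J\|_N^2\le\|f_J\|_\Omega^2+C\sqrt{\bar q}\,\|f_J\|_N+C\bar q.$$

Solving this quadratic inequality yields $\|f_J\|_N\le\|f_J\|_\Omega+C\sqrt{\bar q}$. By (10) and (11), the same holds for $f_{\mathbf M}$ with a larger constant. ∎

**Proof of Corollary 1.** (i) The integrand in (3) is decreasing and is at most $x/\log(e+v)$. Therefore

$$\frac{n\min\{x\kappa,r\}}{\log(e+\kappa)}\le\mathcal D(x)\le\frac{Cnx\kappa}{\log(e+\kappa)}.$$

The right inequality gives the upper estimate. If $r=n$ and $q<1$, the left inequality gives either the claimed lower estimate or $q\ge n^2/(m\log(e+\kappa))$. In the latter case $q\ge c$, because $n^2/m\ge\kappa/n_3\ge\sqrt\kappa$.

(ii) Put $\ell=\log\log(16\kappa)$. For $x\ge r$, splitting (3) at $v=1$ gives $\mathcal D(x)\asymp nr[\log(x/r)+\ell]$. Let $u=mq/(rn)$ and $z=\rho m/(r^2n)$, so that $z\ge u$. Then $u\le C[\log(z/u)+\ell]$, which implies $u\le C[\log(e+z)+\ell]$.

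If $q<1$, we also have $u\ge c[\log(z/u)+\ell]$. Then $\ell\le Cu$ and $\log z\le\log(z/u)+u\le Cu$, which gives the lower estimate. ∎

## Appendix B. Construction of the Network

For $y\in\mathbb R^k$, write $|y|=\|y\|_1/k$. We identify $\{0,1\}$ with $\mathbb F_2$ when discussing codes and keys.

We use the following standard fact [15], [16]. There are constants $D,\gamma_0,k_0$ such that, for every $k\ge k_0$, some bipartite graph has these properties:

- it has $k$ left vertices, each of degree $D$;
- it has at most $k/2$ right vertices, each of degree $O(1)$;
- every left set $T$ with $\#T\le\gamma_0k$ has at least $0.95D\,\#T$ neighbors.

To obtain the bound on right degrees, start with at most $k/4$ right vertices and split those of degree above $4D$. Splitting does not reduce expansion.

**Lemma 3.** There is a universal $\gamma\in(0,1)$ with the following property. For every $k\ge1$, there are a linear code $\mathfrak C\subseteq\{0,1\}^k$ of dimension at least $k/2$ and ReLU networks $\operatorname{dec}:\mathbb R^k\to[0,1]^k$ and $\operatorname{pen}:[0,1]^k\to\mathbb R$ such that:

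1. $\operatorname{dec}(y)=w$ whenever $w\in\mathfrak C$ and $|y-w|\le\gamma$;
2. $\operatorname{pen}$ vanishes on $\mathfrak C$, and $\operatorname{pen}(y)\ge\min_{w\in\mathfrak C}|y-w|$ for all $y\in[0,1]^k$;
3. both networks have width $O(k)$ and depth $O(\log2k)$.

*Proof.* Take $\gamma=\min\{\gamma_0/6,1/(3k_0)\}$. The decoder first replaces $y_i$ by $3y_i-1$, clipped to $[0,1]$. If $|y-w|\le\gamma$, at most $3\gamma k$ coordinates then differ from those of $w$. For $k<k_0$, take $\mathfrak C=\{0,1\}^k$, with no parity checks, and decoding is complete.

For $k\ge k_0$, let the right vertices of the graph be the parity checks of $\mathfrak C$. Let $\operatorname{par}(z)$ be the distance from $z$ to the even integers. In each round, every check suggests a value to each neighbor $i$, namely $\operatorname{par}$ of the sum over its other neighbors. Coordinate $i$ is replaced by a median of its $D$ suggestions. One round is a ReLU network of constant depth and width $O(k)$.

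Let $U$ and $U'$ be the sets of coordinates differing from $w$ before and after a round, and suppose $\#U\le\gamma_0k/2$. Every $i\in U'$ has at least $D/2$ checks with a neighbor in $U\setminus\{i\}$. In particular, $U'$ is empty if $U$ is.

If $U$ is nonempty, choose $U''\subseteq U'$ of size $\min\{\#U',\#U\}$ and put $T=U\cup U''$. By expansion, at most $0.1D\,\#T$ edges from $T$ end in checks that have two or more neighbors in $T$. Hence $(D/2)\#U''\le0.2D\,\#U$. It follows that $U''=U'$ and $\#U'\le0.4\,\#U$. Thus $O(\log 2k)$ rounds recover $w$.

Finally, put

$$\operatorname{pen}(y)=\sum_i\min\{y_i,1-y_i\}+\sum_{\text{checks }\chi}\operatorname{par}\Big(\sum_{i\sim\chi}y_i\Big).$$

This vanishes on $\mathfrak C$. Let $\bar y$ be a nearest binary vector to $y$, so that the first sum equals $\|y-\bar y\|_1$. If $\bar y\in\mathfrak C$, the required inequality follows. Otherwise $\bar y$ violates a check. Since $\operatorname{par}$ is 1-Lipschitz, that check contributes at least $1-\|y-\bar y\|_1$. Then $\operatorname{pen}(y)\ge1$, which also suffices. ∎

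Fix a universal $\vartheta\le\gamma/4$ whose reciprocal is a positive integer.

**Definition 4 (Layout).** Tile a rectangle $\mathsf A$ of $Rk\times k\lfloor n/k\rfloor$ pixels by $k\times k$ squares. A *block* $Q$ consists of the $V=k^2n_3$ entries over one square. Given integers $J,h,b\ge1$, a *layout* assigns to each block

- a level $j_Q\in\{0,\dots,J-1\}$ and a label length $b_Q\le b$;
- a nonzero label in $\mathbb F_2^{b_Q}$ for each entry of $Q$;
- keys $\mathbf T_{Q,1},\dots,\mathbf T_{Q,h}\in\mathbb F_2^{b_Q\times k}$.

For $w\in\mathfrak C$, let $\Pi_Q(w)$ be the set of entries of $Q$ whose label equals $\mathbf T_{Q,i}w$ for some $i$. The layout has *load* $p$ if $\#\Pi_Q(w)\le p\,\vartheta^{2j_Q}$ for all $Q$ and $w$.

Put $a=4\gamma^{-1}\sqrt{p/k}$. A *code matrix* vanishes outside the top rows of the squares. On the top row of the square of $Q$, it equals $a\sum_{j<J}\vartheta^jw_{Q,j}$, for some digits $w_{Q,j}\in\mathfrak C$. Its entries lie in $[0,2a]$, so

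$$\text{each square contributes at most }64p/\gamma^2\text{ to }\|\mathbf M\|_F^2.\tag{12}$$

**Lemma 4.** For every layout of load $p$, there is a $(2k-1)$-admissible map $F$ such that:

1. for every code matrix $\mathbf M$, the tensor $F(\mathbf M)$ is the indicator of $\bigcup_Q\Pi_Q(w_{Q,j_Q})$, and in particular $F(0)=0$;
2. $F(-2\sqrt{n_3}\,\mathbf 1_{\mathsf A})$ is the indicator of the union of all blocks;
3. $F$ has the form (1), for a bias-free ReLU network with $3\times3$ kernels, $O(hb(k+n_3))$ channels and $O(k+J\log2k)$ layers.

*Proof. Decoding the digits.* For $y\in\mathbb R^k$, define

$$y^{(0)}=y,\qquad\hat w_i=\operatorname{dec}(y^{(i)}),\qquad y^{(i+1)}=(y^{(i)}-\hat w_i)/\vartheta.$$

Call $z=\sum_{i\le j}\vartheta^iw_i$, with all $w_i\in\mathfrak C$, a *level-$j$ center*. Its *ball* is $\{y:|y-z|\le\gamma\vartheta^j\}$.

On this ball, $\hat w_i=w_i$ for all $i\le j$. To see this, suppose the earlier digits are correct. If $i<j$, then $|y^{(i)}-w_i|\le2\vartheta+\gamma\vartheta\le\gamma$. If $i=j$, then $|y^{(j)}-w_j|\le\gamma$. Lemma 3 applies in both cases. It follows that different digit strings of the same length have disjoint balls.

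*Definition of $F$.* For a block $Q$ of level $j$, let $y$ be the top row of its square in $\mathbf M$, divided by $a$ and clipped to $[0,2]$. Let $\psi(u)$ be $2-2u$, clipped to $[0,1]$. If $y$ lies in the ball of a level-$j$ center $z$ with last digit $w_j$, set

$$F_1(\mathbf M)|_Q=\psi\Big(\frac{|y-z|}{\gamma\vartheta^j}\Big)\mathbf 1_{\Pi_Q(w_j)}.$$

Set $F_1=0$ in all other cases, and outside the blocks.

On each ball, this expression is $(2\sqrt p/\gamma)$-Lipschitz from $|\cdot|$ to the Euclidean norm, and it vanishes on the boundary. The balls are disjoint, so the same constant holds for all $y$. Since $|y|\le\|y\|_2/\sqrt k$ and the squares are disjoint, $F_1$ is Lipschitz with constant $2\sqrt p/(\gamma a\sqrt k)=1/2$.

Let $F_2(\mathbf M)(i,j,l)$ be $-\mathbf M(i,j)/(2\sqrt{n_3})$, clipped to $[0,1]$. This map is also $\frac12$-Lipschitz. The entrywise maximum $F=\max\{F_1,F_2\}$ is therefore $(2k-1)$-admissible, and it satisfies claim 2.

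For a code matrix, $F_2=0$. The digits beyond level $j$ move $y$ by at most $2\vartheta^{j+1}\le\gamma\vartheta^j/2$, so $\psi=1$. This proves claim 1. The identity $F(0)=0$ holds because labels are nonzero.

*Realization.* Let $\mathbf c$ be the first basis vector, and let the first channel of $\mathcal S$ be zero. At each pixel, the other channels of $\mathcal S$ store:

- the constant one, which supplies all biases;
- two bits marking the top row and the left column of the square;
- the level of the block, with the value $-1$ outside $\mathsf A$;
- the keys of the block and the $n_3$ labels of the pixel, padded with zeros to length $b$.

Channels are carried forward by the identity $u=\operatorname{ReLU}(u)-\operatorname{ReLU}(-u)$.

After scaling and clipping, $k-1$ shifts collect at each pixel the $k$ consecutive values in its row that start there. In the next $k-1$ rounds, each pixel outside the left column of its square copies the vector of its left neighbor. In $k-1$ further rounds, each pixel outside the top row copies that of its upper neighbor. These selections are exact, because $\sigma u=\operatorname{ReLU}(u+2\sigma-2)$ for $u\in[0,2]$ and $\sigma\in\{0,1\}$. Every pixel of a square now holds its vector $y$. All later layers use only the central tap.

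For $j=0,\dots,J-1$, compute $\hat w_j$ and, using running sums,

$$E_j=\Big|y-\sum_{i\le j}\vartheta^i\hat w_i\Big|+\sum_{i\le j}\operatorname{pen}(\hat w_i).$$

By Lemma 3 and the triangle inequality, $E_j$ is at least the distance from $y$ to the set of level-$j$ centers. On the ball of $z$, it equals $|y-z|$. Hence $\psi(E_j/(\gamma\vartheta^j))$ equals the coefficient in $F_1$ on every ball and vanishes elsewhere.

For each entry $\omega$ of the pixel, compute a value $I_\omega(\hat w_j)\in[0,1]$ that equals $\mathbf 1\{\omega\in\Pi_Q(\hat w_j)\}$ when $\hat w_j\in\mathfrak C$. This takes constant depth and width $O(hb(k+n_3))$. Products of bits are minima, and parities are values of $\operatorname{par}$ on $[0,k]$. Equality of binary strings $u,u'$ is $\operatorname{ReLU}(1-\|u-u'\|_1)$, and a disjunction is a clipped sum. Then, for every input,

$$F_1(\mathbf M)(\omega)=\sum_{j<J}\min\Big\{\psi\Big(\frac{E_j}{\gamma\vartheta^j}\Big),\ I_\omega(\hat w_j),\ \operatorname{ReLU}(1-|j-j_Q|)\Big\}.$$

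Taking the maximum with $F_2$ completes a network of the stated size. ∎

**Lemma 5.** Consider equations $\mathbf T_iw=t_i$ over $\mathbb F_2$, with fixed right-hand sides and independent uniformly random matrices $\mathbf T_i$. If the matrices have at most $k/4$ rows in total, then a solution $w\in\mathfrak C$ exists with probability at least $1-2^{-k/4}$.

*Proof.* A fixed nontrivial combination of the rows vanishes on $\mathfrak C$ with probability $2^{-\dim\mathfrak C}\le2^{-k/2}$. There are fewer than $2^{k/4}$ such combinations. If none vanishes, the linear map on $\mathfrak C$ is onto. ∎

## Appendix C. Proofs of the Lower Bounds

**Proof of Theorem 2.** Put $x=\rho/q\ge1$ and $\varepsilon=10^{-3}$. Let $v_*$ be a large universal constant, and take $c_0\le\varepsilon$ sufficiently small. We use $h=1$.

*Step 1: parameters.* We choose $k$, $J$, label lengths $b_j$ for the levels, a load $p$, and an integer $1\le s\le r$. They will satisfy $2k-1\le K$ and

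$$\mu:=\frac{k^2m}{n^2}\le\varepsilon,\qquad b_j\le k,\qquad sp\le2xV,\qquad ns\sum_{j<J}\frac1{b_j}\ge c\,\mathcal D(x).\tag{13}$$

Here $\mu$ is the expected number of samples in a block.

*Case I: the range $v\le v_*$ contributes at least half of $\mathcal D(x)$.* Take $k=1$ and $s=\min\{r,\lfloor x\rfloor\}$. Let $J$ be the largest integer with $s\vartheta^{-2(J-1)}\le x$. Let $b_j=1$, and set all labels and keys to one. Then $p=n_3\vartheta^{-2(J-1)}$ is a valid load.

In this case $\mathcal D(x)\le Cnx$ if $x\le r$, and $\mathcal D(x)\le Cnr(1+\log(x/r))$ otherwise. Both bounds are at most $CnsJ$. Thus (13) holds.

*Case II: the range $v>v_*$ contributes more than half.* Take $k=\lfloor\sqrt{\varepsilon\kappa/n_3}\rfloor$. Since $\kappa/n_3\ge\sqrt\kappa>\sqrt{v_*}$, we can make $k$ exceed any given constant by our choice of $v_*$. We have $\varepsilon\kappa/4\le V\le\varepsilon\kappa$ and $V\le Ck^4$. The definition of $\kappa$ gives $\mu\le\varepsilon$ and $2k-1\le K$. Put

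$$v_0=\min\{V,\max\{4,\lceil r/x\rceil\}\},\qquad s=\min\{r,\lfloor xv_0\rfloor\},\qquad v_j=v_0\vartheta^{-2j}.$$

Let $J$ be the number of indices $j\ge0$ with $v_j\le V$.

Partition each level-$j$ block into $v_j$ classes of size at most $2V/v_j$. Give the classes distinct nonzero labels of length $b_j=\lceil\log_2(v_j+1)\rceil$. For large $v_*$, we have $b_j\le k/8$ and $2^{-k/4}\le\varepsilon$. For any keys, $p=2V/v_0$ is a valid load, and $sp\le2xV$.

To prove the last inequality in (13), it suffices to bound the part of the integral in (3) over $[4,\kappa]$.

- If $v_0>4$, then $xv_0\le2r$, so $s\ge xv_0/2$. The integral over $[4,v_0]$ is thus at most $Cxv_0/\log v_0\le Cs/b_0$.
- On $[v_0,\kappa]$, we have $\min\{xv,r\}\le Cs$. Indeed, either $xv_0\ge r$ and $s=r$, or $v_0=V\ge\varepsilon\kappa/4$ and $s\ge xV/2$. Consecutive points in $v_0,\dots,v_{J-1},\kappa$ have bounded ratios. The interval starting at $v_j$ therefore contributes at most $Cs/b_j$.

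This proves (13) in Case II.

*Step 2: the layout.* In both cases, put

$$\ell_j=\Big\lfloor\frac{\varepsilon k}{\mu b_j}\Big\rfloor\ge1,\qquad\pi_0=\frac{\gamma^2q}{128},\qquad R=\min\Big\{s\sum_j\ell_j,\ \Big\lfloor\frac{\pi_0n}{k}\Big\rfloor\Big\}.$$

By (4) and $k\le n/\sqrt m$, we have $qn/k\ge1/(2\sqrt{c_0})$. Hence $\pi_0n/k\ge1$ when $c_0$ is small.

Let $\pi$ be the fraction of pixels in $\mathsf A$. Then $Rk/(2n)\le\pi\le Rk/n$, and (13) gives

$$\pi_0\ge\pi\ge c\min\Big\{q,\ \frac{ns}{m}\sum_j\frac1{b_j}\Big\}\ge c'q.\tag{14}$$

Assign to each of the $R$ rows of blocks a *type* in $\{1,\dots,s\}$ and a level $j$, using each such pair at most $\ell_j$ times. A *group* is the set of blocks with a given type, level and column. Suppose we choose one codeword for each group, with zero for empty groups. Give each block, as its $j$th digit, the codeword of the level-$j$ group with the same type and column.

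The resulting code matrix has at most $s$ distinct nonzero rows, so its rank is at most $s\le r$. By (12)–(14),

$$\|\mathbf M\|_*^2\le s\|\mathbf M\|_F^2\le s\cdot\frac{64p}{\gamma^2}\cdot\frac{\pi N}{V}\le\rho N.\tag{15}$$

Thus $\mathbf M\in\mathfrak M$ for every choice of codewords. On each block, $F(\mathbf M)$ is determined by the codeword of that block's own group.

Let $\hat{\mathcal X}$ be the indicator of the union of all blocks. By Lemma 4, it equals $F(\mathbf M^\star)$ for $\mathbf M^\star=-2\sqrt{n_3}\,\mathbf 1_{\mathsf A}$. This matrix has rank one and satisfies $\|\mathbf M^\star\|_*^2=4\pi N\le\rho N$.

*Step 3: fitting the sample in Case I.* Give a group the codeword one exactly when it contains a sample. Then $F(\mathbf M)=\hat{\mathcal X}$ on $\Omega$. A group contains a sample with probability at most $\ell_j\mu\le\varepsilon$. By Markov's inequality, $\langle F(\mathbf M)\rangle\le10\varepsilon\pi$ with probability at least $0.9$. On this event, $\Gamma(F)\ge\sqrt{0.99\pi}$.

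*Step 4: fitting the sample in Case II.* Draw the keys uniformly and independently of one another and of $\Omega$. In each block $Q$ that contains samples, select the first one and require $\mathbf T_{Q,1}w$ to equal its label. Give each group a codeword solving all its equations, or zero if none exists.

Fix an entry $\omega$ in a level-$j$ block, and condition on $\omega\in\Omega$. Every other entry is then sampled with probability at most $m/N$. We have $F(\mathbf M)(\omega)=1$ unless one of three events occurs.

- The block contains another sample. This has probability at most $\mu\le\varepsilon$.
- The group contains more than $k/(8b_j)$ other samples. By Markov's inequality, this has probability at most $8b_j\ell_j\mu/k\le8\varepsilon$.
- The group's system has at most $b_j+k/8\le k/4$ rows and has no solution. By Lemma 5, this has probability at most $\varepsilon$.

Hence $\mathbb E\|\hat{\mathcal X}-F(\mathbf M)\|_\Omega^2\le10\varepsilon\pi$. Fix keys for which this inequality holds with the expectation taken over $\Omega$ alone. With probability at least $0.9$, the squared observed error is then at most $\pi/10$.

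On the other hand, $F(\mathbf M)$ equals one on at most $p\le V/2$ entries of each block and zero on the rest. The squared full error is therefore at least $\pi/2$. It follows that $\Gamma(F)\ge\sqrt\pi/3$. In both cases, (14) gives $\Gamma(F)\ge c\sqrt q$.

*Step 5: network size.* In Case I, $x\le2\rho n$ by (4), so $J=O(\log(2\rho n))$. Lemma 4 gives $H_g=O(n_3^2\log(2\rho n))$. In Case II, both $b$ and $J$ are $O(\log k)$, so $H_g=O(k(k+n_3)^2\log^2k)$. Since $k\le\min\{K,n\}$, both bounds have the stated form. ∎

**Proof of Theorem 3.** Take $c_1\le1$, and let $k$ be the power of two in $(K/4,K/2]$. Tile the entire image, and take $J=1$. Give the entries of each block distinct nonzero labels of length $b=\lceil\log_2(V+1)\rceil$. Give each block $h=\lceil1/\zeta\rceil$ independent uniform keys. Then $p=h$ is a valid load. Lemma 4 gives claim 1, the identity $F(0)=0$, and the bound on $H_g$.

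The expected number of samples in a block is $\mu=k^2m/n^2\le n^{-4\zeta}$. Some block contains more than $h$ samples with probability at most $n^2\mu^{h+1}=o(1)$.

Put $\ell=\lfloor k/(24b\mu)\rfloor$, which is positive for large $n$. Divide the rows of blocks into

$$s=\Big\lceil\frac{n}{k\ell}\Big\rceil\le1+\frac{48bm}{n}$$

types, each containing at most $\ell$ rows. Define groups as in the previous proof.

Let $u=\lceil k/(4b)\rceil$. A given group contains at least $u$ samples with probability at most $(\ell\mu)^u/u!\le2^{-u}$. Since $k\ge n^\zeta/4$, with probability $1-o(1)$ this happens in none of the at most $n^2$ groups.

On these events, assign to each sample a separate key of its block. Require that key to map the group's codeword to the sample's label. Each group has at most $b(u-1)\le k/4$ equations. By Lemma 5, all the systems are solvable except with probability at most $n^22^{-k/4}=o(1)$. Fix keys for which the total failure probability over $\Omega$ is $o(1)$.

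The solutions define a code matrix $\mathbf M$ with $F(\mathbf M)=\hat{\mathcal X}$ on $\Omega$. As in (15),

$$\|\mathbf M\|_*^2\le\frac{64sh}{\gamma^2V}\,N\le\frac N{100},$$

provided $c_1$ is small and $n$ is large. A balanced factorization of $\mathbf M$ therefore has objective value at most $\lambda\sqrt N/10$ in (5). Consequently, every global minimizer $(F',\mathbf A,\mathbf B)$ satisfies

$$\|F'(\mathbf A\mathbf B)\|_F\le\|\mathbf A\mathbf B\|_F\le\tfrac12\big(\|\mathbf A\|_F^2+\|\mathbf B\|_F^2\big)\le\sqrt N/10.$$

Since $\|\hat{\mathcal X}\|_F=\sqrt N$, its error $\|F'(\mathbf A\mathbf B)-\hat{\mathcal X}\|_N$ is at least $0.9$. The event used depends on neither $\lambda$ nor $\mathfrak F$. ∎
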